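# Two samples with generic weights are as good as labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ distributions of arbitrary shape differ only on a hidden low-dimensional subspace of $\mathbb R^d$. We observe two unlabeled samples from them, mixed with different unknown weights. We prove that for almost every choice of weights, the moment tests that reveal the subspace stage by stage from labeled data reveal the same subspace without labels. Under Gaussian noise, clusters with disjoint supports can therefore be recovered in polynomial time from $d^{\kappa/2+\eta}$ points, for any $\eta>0$, where $\kappa$ is the exponent of the fully labeled problem. For convex clusters, $d^{1+\eta}$ points suffice for every fixed $K$, even under unknown non-Gaussian noise. Lower bounds for low-degree polynomials show that labels cannot improve the exponent when $\kappa\ge3$, and that exceptional weights can raise it to $\Omega(K)$.

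## 1 Introduction

Clustering a mixture in high dimension can be much harder than classifying it. With labels, clusters that lie in parallel slabs are found by averaging each class. Without labels, the same clusters can imitate a Gaussian so well that statistical query algorithms need $d^{\Omega(K)}$ resources [2].

Lee, Gilad-Bachrach and Caruana [1] proposed a substitute for labels: several samples that mix the same components in different proportions. Their projection algorithm, MSP, is efficient but needs up to $K$ samples. Their clustering algorithm, DSC, needs only two samples but calls an agnostic learner, whose cost is not analyzed. This leaves open whether two samples can replace labels *computationally*.

We show that they can, for generic weights, whenever the components differ on a subspace of bounded dimension.

(a) One mixture with generic weights exposes the same directions as all $K$ labeled classes together. No separation or parametric form is needed (Theorems 1 and 2).

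(b) With a second sample, disjoint clusters are recovered at the sample exponent of the labeled problem (Theorems 3 and 4).

(c) The gap condition of [1] cannot replace genericity (Theorem 5).

### 1.1 Definitions and Notations

Let $\nu=(\nu_1,\dots,\nu_K)$ be distributions on $\mathbb R^N$. A point of component $i$ is generated from $z\sim\nu_i$ and a noise vector $g\in\mathbb R^{d-N}$ that is independent of $z$ and $i$. We consider two models.

* **Gaussian noise.** Here $g\sim\mathcal N(0,I)$, and we observe $x=Q(z,g)$ for an unknown orthogonal $Q$.
* **Arbitrary noise.** Here $g$ has an unknown law, and we observe an unknown invertible affine image $x$ of $(z,g)$.

The samples $S_1,S_2$ each contain $n$ points. They are drawn with unknown positive mixing weights $\Phi^1,\Phi^2$, where $\Phi^j=(\phi^j_1,\dots,\phi^j_K)$. In the second model we normalize $(z,g)$ to have mean $0$ and covariance $I$ under $\Phi^1$. In both models every component is sub-Gaussian:
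$$\mathbb E\,e^{\langle u,(z,g)\rangle}\le Be^{B|u|^2}\quad\text{for all }u.$$

The quantities $K,N,B,\Phi^1,\Phi^2$ are fixed as $d\to\infty$, and the algorithms know $K$ and $N$. The components may depend on $d$ if they converge weakly, and $\nu$ then denotes the limit. This freedom is used only in Corollary 1. Constants never depend on $d$.

We write $\Pi_U$ for the orthogonal projection on $U$, $\|\cdot\|$ for the operator norm, and $\mathrm{He}_k$ for the Hermite tensor of order $k$.

### 1.2 Examples

Every mixture of $K$ Gaussians with a shared unknown covariance fits the second model with $N\le K-1$. So do the synthetic experiments of [1].

For a nonparametric example, cut a standard Gaussian population into $K$ convex cells, and let a second population contain the same cells in other proportions. The cells are determined by one hyperplane for each pair, so $N\le\binom K2$. The first sample alone says nothing about the cells.

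The components may also be curved, interlocked or overlapping. Table 1 summarizes the results for disjoint clusters. All proofs are in the appendix.

| Data | Clusters | Number of points |
|---|---|---|
| Two samples, generic weights | order $\kappa$, Gaussian noise | $d^{\kappa/2+\eta}$ suffice |
| Labeled | order $\kappa\ge3$, Gaussian noise | $d^{\kappa/2-\eta}$ do not |
| Two samples, generic weights | convex, arbitrary noise | $d^{1+\eta}$ suffice |
| Two samples, worst weights with a gap | convex, Gaussian noise | $d^{\lfloor K/2\rfloor/2-\eta}$ do not |

*Table 1: Upper bounds are for polynomial time. Lower bounds are for low-degree tests. The order $\kappa$ is defined in Section 3.*

### 1.3 Comparison to prior art

For one sample, the general guarantees have an exponent of $d$ that grows with $K$. Separated Gaussians with a shared covariance can be clustered with exponent $O(\log(1/\phi_{\min}))$ [5]. This is optimal for statistical queries, even with uniform weights [4], and there is also cryptographic evidence of hardness [3]. Our sample exponent for such mixtures is $1+\eta$.

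Work on several samples has concentrated on identifiability and statistical estimation [6–9]. The demixing results of [6, 7] assume a mixing matrix of rank $K$, and hence at least $K$ samples. We use two.

Our first model is that of non-Gaussian component analysis [13]. The idea of revealing a subspace in stages, at a cost set by the largest moment order that a stage needs, comes from the theory of *labeled* multi-index models [10–12]. In particular, Damian, Lee and Bruna [11] obtain the exponent $\kappa/2$ for Gaussian inputs. Our estimator and lower bound adapt those ideas, together with tensor unfolding [20] and derivatives of a generating function [21].

Perturbing the input distribution is known to simplify some learning problems [14, 15]. Here the components are left untouched and only $K-1$ numbers are generic.

The main new ingredient is Theorem 1. Its proof differentiates a family of subspaces of maximal dimension, as in the theory of matrix spaces of bounded rank [16]. It then uses the equality case of Wirtinger's inequality to show that the family cannot move.

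## 2 Projection from one generic mixture

Suppose that a subspace $U$ has been found. A new direction can be detected if, given $\Pi_Uz$, its low moments differ from those of the noise. The search ends when no such direction is left.

**Definition 1.** A subspace $U\subseteq\mathbb R^N$ is *$T$-closed* for a distribution if, conditionally on $\Pi_Uz$, the moments of $\Pi_{U^\perp}z$ of orders $1,\dots,T$ are those of a standard Gaussian on $U^\perp$.

Define the positive analytic functions
$$F_i(\xi)=\mathbb E_{\nu_i}\,e^{\langle\xi,z\rangle-|\xi|^2/2},$$
and put $F_w=\sum_iw_iF_i$ for $w\in\mathbb R^K$.

**Lemma 1.** *A subspace $U$ is $T$-closed for the mixture with weights $w$ if and only if*
$$\nabla^kF_w(\xi)\in U^{\otimes k}\qquad\text{for all }\xi\in U,\ 1\le k\le T.\tag{1}$$

We take (1) as the definition when $w$ is signed. The condition is preserved under intersections of subspaces, so there is a smallest closed subspace, $U_T(w)$. Likewise, there is a smallest subspace $U_T^*$ that is closed for all the $\nu_i$. This is the subspace that a learner *with labels* reaches using moments of order at most $T$. It contains all the means. Since (1) is linear in $w$, we have $U_T(w)\subseteq U_T^*$.

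**Theorem 1 (Generic weights reveal as much as labels).** *For every $\nu$ and every $T\ge2$, there is a set $\mathcal Z$, contained in the zero set of a nonzero homogeneous polynomial, such that*
$$U_T(w)=U_T^*\qquad\text{for all positive }w\notin\mathcal Z.$$

A fixed nonzero moment survives generic mixing, but this observation does not prove the theorem. The first stage finds only the combination of directions selected by $w$. Later tests condition on that combination, so they too depend on $w$. Each $w$ could therefore stop at its own subspace.

For $T=1$ this does happen. Let $e_1,\dots,e_K$ be unit vectors spanning $\mathbb R^2$, and let $\nu_i$ have density $1+\langle e_i,z\rangle/(1+|z|)$ relative to the Gaussian. The means span the plane, so $U_1^*=\mathbb R^2$. Yet every mixture is symmetric about a line through $\sum_iw_ie_i$, and that line is 1-closed. Theorem 1 says that such behavior is impossible once second moments are used.

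To turn the theorem into an algorithm, let
$$H_k(x,\xi)=\nabla_\xi^k\,e^{\langle\xi,x\rangle-|\xi|^2/2},$$
written as a $d\times d^{k-1}$ matrix.

---

**Algorithm 1: Tilted Moment Projection (TMP)**

**Inputs:** Samples $S_1,S_2$, and integers $N,T$.

**Outputs:** A subspace $\hat U$ of dimension at most $N$.

**Algorithm:**

1. Under arbitrary noise, center and whiten all points using half of $S_1$.
2. Set $\hat U=\{0\}$ and $\tau=1/\log d$. Split half of $S_2$ into $2N$ equal batches.
3. Repeat $N$ times:
   1. Take a $\tau$-net of the unit ball of $\hat U$, of size $O(\tau^{-N})$.
   2. For each $\xi$ in the net, average $H_k(x,\xi)$ over the next two batches to get $\hat A_k$ and $\hat A_k'$. Set $\hat M(\xi)=\sum_{k=1}^T\hat A_k\hat A_k'^{\top}$.
   3. If $\|(I-\Pi_{\hat U})\hat M(\xi)\|>\tau$ for some $\xi$, add a top left singular vector of this matrix to $\hat U$. Otherwise, stop.
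4. Return $\hat U$.

---

**Theorem 2 (TMP Analysis).** *Let $T\ge2$ under Gaussian noise, or $T=2$ under arbitrary noise. Let $\eta>0$, $n=\lceil d^{T/2+\eta}\rceil$ and $\Phi^2\notin\mathcal Z$. Then TMP runs in time polynomial in $d$, and*
$$\|(I-\Pi_{\hat U})\Pi_{U_T^*}\|\to0\quad\text{in probability}.$$
*Here $U_T^*$ is identified with its rotated copy in the (whitened) data space.*

In particular, the projection asymptotically preserves all distances between the component means. This is the guarantee of MSP, now obtained from two samples for any $K$.

## 3 Disjoint supports and the Projected Ratio Clustering (PRC) algorithm

We now assume that the components are mutually singular, as DSC does. The relevant measure of difficulty is the moment order that a learner with labels needs.

**Definition 2.** The *order* $\kappa$ of $\nu$ is the least $T\ge2$ for which the projections of $\nu_1,\dots,\nu_K$ on $U_T^*$ are mutually singular.

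**Lemma 2.** *The order is finite. Suppose that for each $i\ne j$, some polynomial of degree at most $T$ is positive $\nu_i$-almost surely and negative $\nu_j$-almost surely. Then $\kappa\le\max(T,2)$.*

We call the clusters *convex* if every pair is separated by a hyperplane in this sense. Convex clusters have order 2.

Pool the two samples. A point of cluster $i$ came from $S_2$ with probability $p_i=\phi^2_i/(\phi^1_i+\phi_i^2)$. For almost every $\Phi^2$ these numbers are distinct, so they identify the clusters. This is the principle behind DSC. After projection, it can be implemented by counting.

---

**Algorithm 2: Projected Ratio Clustering (PRC)**

**Inputs:** Samples $S_1,S_2$, and integers $K,N,T$.

**Outputs:** A classifier $\mathbb R^d\to\{1,\dots,K\}$.

**Algorithm:**

1. Run TMP, and divide $\hat U$ into cubes of side $\tau$.
2. Take $n/4$ unused points from each sample. Let $\hat f(x)$ be the fraction that came from $S_2$, among those projecting to the same cube as $x$. Use $0$ for an empty cube.
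3. Solve one-dimensional $K$-means exactly, by dynamic programming, on the values of $\hat f$ at the remaining points.
4. Classify $x$ by the center nearest to $\hat f(x)$.

---

The *error* of a classifier is its misclassification probability on a new point of the pooled mixture, after the best renaming of the clusters.

**Theorem 3 (PRC Analysis).** *Let $\nu$ have order $\kappa$. Assume Gaussian noise, or arbitrary noise and $\kappa=2$. For every $\Phi^1$, almost every $\Phi^2$ and every $\eta>0$, PRC with $T=\kappa$ and $n=\lceil d^{\kappa/2+\eta}\rceil$ runs in polynomial time, and its error tends to $0$ in probability.*

With random weights, the guarantee is uniform over the shapes of the clusters.

**Corollary 1.** *Fix $K,N,B,\Phi^1$, numbers $\gamma,\eta,\epsilon>0$, and a probability density on the simplex. There is a $d_0$ such that the following holds in either model for all $d\ge d_0$. Let $\nu$ be any tuple whose components are pairwise separated by slabs of width $\gamma$, and draw $\Phi^2$ from the density. Then PRC with $T=2$ and $n=\lceil d^{1+\eta}\rceil$ has expected error at most $\epsilon$.*

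## 4 Evidence of optimality

We use the low-degree polynomial framework [17]. It gives evidence of computational hardness, but does not exclude every algorithm. For example, lattice methods beat it on some noiseless discrete instances [18].

Take Gaussian noise and a subspace $U$ that is $T$-closed for every component. We give the learner the labels and the location of $U$. An example then consists of $s=(i,\Pi_Uz)$ and the remaining coordinates $y\in\mathbb R^{d-\dim U}$.

Under $\mathbb P$, the rest of $z$ is embedded in $y$ along a uniformly random frame, common to all $n$ examples. Under $\mathbb Q$, the vector $y$ is an independent standard Gaussian.

**Theorem 4 (Labels do not help).** *Let $T\ge1$ and $n\le d^{(T+1)/2-\eta}$. Let $f$ be a polynomial of degree at most $d^{\eta/(T+1)}$ in $y_1,\dots,y_n$, whose coefficients are arbitrary square-integrable functions of $s_1,\dots,s_n$. Then, uniformly in $f$,*
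$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

For $\kappa\ge3$, apply this with $U=U^*_{\kappa-1}$. The classes overlap under $\mathbb Q$, so a learner with vanishing error would distinguish $\mathbb P$ from $\mathbb Q$ on held-out examples. Thus the exponent in Theorem 3 matches the low-degree barrier for fully labeled data.

The analysis of DSC assumes a positive *gap*. This means that for every set $I$ of at least two clusters, and every $i\in I$, the share of $i$ within $I$ differs between the samples. That condition is too weak computationally.

**Theorem 5 (Exceptional weights).** *For every $K\ge4$, there are $K$ convex clusters with $N=1$, and weights with a positive gap, such that $\{0\}$ is $(\lfloor K/2\rfloor-1)$-closed for both mixtures.*

By Theorem 4, with the sample index as the label, low-degree tests cannot distinguish $d^{\lfloor K/2\rfloor/2-\eta}$ such points from pure noise. By Theorem 3, almost every perturbation of $\Phi^2$ makes $d^{1+\eta}$ points sufficient for clustering.

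## 5 Conclusions

For components that differ on a subspace of bounded dimension, two samples with generic weights achieve the polynomial sample exponent of labeled data. The reason is structural: the subspace at which a moment search stops cannot vary with generic weights, once second moments are included.

The results concern the exponent of $d$. We do not bound how the constants depend on $K$ and $N$, and $d_0$ in Corollary 1 comes from a compactness argument. Obtaining polynomial dependence on these parameters, or removing the bound on $N$, is left open.

## References

[1] J. Lee, R. Gilad-Bachrach, R. Caruana. Using multiple samples to learn mixture models. NIPS 2013. arXiv:1311.7184.

[2] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[3] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.

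[4] I. Diakonikolas, D. Kane, S. Karmalkar, J. C. H. Lee, T. Pittas. On learning parallel pancakes with mostly uniform weights. arXiv:2504.15251.

[5] P. Anderson, M. Bafna, R.-D. Buhai, P. Kothari, D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. 2024.

[6] J. Katz-Samuels, G. Blanchard, C. Scott. Decontamination of mutual contamination models. arXiv:1710.01167.

[7] M. Roberts, P. Mani, S. Garg, Z. Lipton. Unsupervised learning under latent label shift. arXiv:2207.13179.

[8] T. Kanamori, Y. Hirose, S. Yamamoto. Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.

[9] R. Bonnet-Guerrini, J. Ioannou-Nikolaides, T. Petersen, V. Piuri. Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943.

[10] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.

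[11] A. Damian, J. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. 2025.

[12] I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. 2025.

[13] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. JMLR, 2006.

[14] A. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. FOCS 2009.

[15] E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. COLT 2025.

[16] H. Flanders. On spaces of linear transformations with bounded rank. J. London Math. Soc., 1962.

[17] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. 2019.

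[18] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.

[19] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.

[20] A. Montanari, E. Richard. A statistical model for tensor PCA. NIPS 2014.

[21] N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. STOC 2014.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Supplementary Material

### A.1 Proof of Lemma 1

For $\xi\in U$ and $u_1,\dots,u_k\in U^\perp$,
$$\nabla^kF_w(\xi)[u_1,\dots,u_k]=e^{-|\xi|^2/2}\,\mathbb E\big[e^{\langle\xi,\Pi_Uz\rangle}\,\mathrm{He}_k(z)[u_1,\dots,u_k]\big].$$
By uniqueness of Laplace transforms, this vanishes for all $\xi\in U$ exactly when the conditional expectation of the Hermite term given $\Pi_Uz$ vanishes. So $U$ is $T$-closed exactly when all derivatives of orders $1,\dots,T$ along $U^\perp$ vanish on $U$.

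Differentiating these identities along $U$ shows that the mixed derivatives vanish too, which gives (1). Conversely, (1) implies that the derivatives along $U^\perp$ vanish. ∎

### A.2 Proof of Theorem 1

Write $U(w)=U_T(w)$, and let "closed" mean (1). We allow all $w\in\mathbb R^K$. Note that $U(-w)=U(w)$.

**Step 1: $U(w)$ is spanned by polynomial maps.** One obtains $U(w)$ by starting from $\{0\}$ and repeatedly adding the vectors
$$\nabla^kF_w(\xi)[e_{a_1},\dots,e_{a_{k-1}},\cdot\,],$$
where $\xi$ lies in the current subspace, $1\le k\le T$, and the $e_a$ are coordinate vectors. By analyticity and polarization, these have the same span as the vectors
$$\nabla^{k+l}F_w(0)[\xi_1,\dots,\xi_l,e_{a_1},\dots,e_{a_{k-1}},\cdot\,],\qquad l\ge0,$$
where the $\xi_j$ range over any spanning set of the current subspace.

This expression is linear in $w$ and in each $\xi_j$. By induction, there is a family $\mathcal P$ of homogeneous polynomial maps $\mathbb R^K\to\mathbb R^N$ such that
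$$U(w)=\operatorname{span}\{p(w):p\in\mathcal P\}\quad\text{for every }w.$$

Let $m=\max_w\dim U(w)$ and $\mathcal Z=\{w:\dim U(w)<m\}$. If $m=0$, then $\{0\}$ is closed for every $F_i$ and the theorem holds. Otherwise $\mathcal Z$ lies in the zero set of a nonzero $m\times m$ minor, which is a homogeneous polynomial.

**Step 2: a loop of subspaces.** Fix a positive $w_0\notin\mathcal Z$ and any $w_1\in\mathbb R^K$. It suffices to prove that $U(w_0)$ is closed for $F_{w_1}$. Put
$$w(t)=w_0\cos t+w_1\sin t.$$

Choose $p_1,\dots,p_m\in\mathcal P$ that are independent at $w_0$. Let $P(t)$ have columns $p_j(w(t))$. The trigonometric polynomial $\det(P^\top P)$ is nonzero at $0$, so it has finitely many zeros in a period. Call all other values of $t$ *regular*. At regular $t$,
$$\Pi(t)=P(P^\top P)^{-1}P^\top$$
is the projection on $U(w(t))$.

The entries of $\Pi$ are bounded quotients of analytic functions, so their singularities are removable. Hence $\Pi$ extends analytically to $\mathbb R$, and $\Pi(t+\pi)=\Pi(t)$.

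**Step 3: the projected function is linear in the weights.** Define
$$G_t(\xi)=F_{w(t)}(\Pi(t)\xi).$$
Fix $s\ge0$, and consider the tensors
$$A(t)=\nabla^sF_{w(t)}(0),\qquad a(t)=\Pi(t)^{\otimes s}A(t)=\nabla^sG_t(0),\qquad r(t)=A(t)-a(t).$$

At regular $t$, split each of the $s$ tensor slots into $U=U(w(t))$ and $U^\perp$. Since $T\ge2$, the first and second derivatives of $F_{w(t)}$ along $U^\perp$ vanish identically on $U$. Thus $A$ has no component with exactly one or two slots in $U^\perp$. It follows that every component of $r$ has at least three slots in $U^\perp$.

On the other hand, each term of $a$, $a'$ or $a''$ differentiates at most two of the factors $\Pi$. All its other slots lie in $U$. Therefore
$$\langle r,a\rangle=\langle r,a'\rangle=\langle r,a''\rangle=0.\tag{2}$$
By continuity, (2) holds for all $t$.

Differentiating the first two identities in (2) gives $\langle r',a\rangle=0$ and $\langle r',a'\rangle=0$. Differentiating $\langle r',a\rangle=0$ then gives $\langle r'',a\rangle=0$. Since $A''=-A$, we have $r''=-r-a-a''$. Hence $\langle a+a'',a\rangle=0$, and integration by parts yields
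$$\int_0^{2\pi}|a'(t)|^2\,dt=\int_0^{2\pi}|a(t)|^2\,dt.\tag{3}$$

Because $a(t+\pi)=-a(t)$, only odd frequencies $j$ occur in the Fourier series of $a$. By Parseval's identity, (3) reads
$$\sum_{j\text{ odd}}(j^2-1)\,|\hat a_j|^2=0.$$
So only $j=\pm1$ occur, and $a(t)=a(0)\cos t+a'(0)\sin t$. This holds for every Taylor tensor of $G_t$. By analyticity in $\xi$,
$$G_t=G_0\cos t+\dot G_0\sin t\quad\text{on }\mathbb R^N,\tag{4}$$
where the chain rule gives
$$\dot G_0(\xi)=F_{w_1}(\Pi(0)\xi)+\big\langle\nabla F_{w_0}(\Pi(0)\xi),\,\Pi'(0)\xi\big\rangle.$$

**Step 4: positivity stops the motion.** Let $U_0=U(w_0)$. Choose a small regular $t>0$ with $w(t)$ positive, and let $U_t=U(w(t))$.

On each translate of $U_0^\perp$, the function $G_0$ is constant and $\dot G_0$ is affine. By (4), $G_t$ is affine there. It is also positive, since $F_{w(t)}$ is positive. A positive affine function on an affine space is constant, so $G_t$ is invariant under translations in $U_0^\perp$.

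By definition, $G_t$ is also invariant under $U_t^\perp$. It is therefore invariant under $V^\perp$, where $V=U_0\cap U_t$.

For $\xi\in V$ and $1\le k\le T$, closedness of $U_t$ gives
$$\nabla^kF_{w(t)}(\xi)=\Pi(t)^{\otimes k}\nabla^kF_{w(t)}(\xi)=\nabla^kG_t(\xi)\in V^{\otimes k}.$$
So $V$ is closed for $F_{w(t)}$. Minimality gives $U_t\subseteq V\subseteq U_0$. Both $U_t$ and $U_0$ have dimension $m$, so they are equal.

Thus $U_0$ is closed for both $F_{w_0}$ and $F_{w(t)}$. By linearity it is closed for $F_{w_1}$. Taking $w_1$ to be each coordinate vector gives $U_T^*\subseteq U_0$. ∎

### A.3 Proof of Theorem 2

Under Gaussian noise, rotate coordinates so that $x=(z,g)$.

Under arbitrary noise, the empirical mean and covariance of $\Theta(n)$ isotropic sub-Gaussian points have error $O(\sqrt{d/n})$ in Euclidean and operator norm, with probability tending to one [22]. We condition on this event. After a rotation, a whitened point is
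$$x=L(z,g)+b,\qquad \|L-I\|+|b|=O(d^{-\eta/2}).$$

Let $E=\mathbb R^N\times\{0\}$. For $\xi\in E$, let $A_k(\xi)$ be $\nabla^kF_{\Phi^2}(\xi)$ for the components used in dimension $d$, written as a $d\times d^{k-1}$ matrix. Set
$$M_d(\xi)=\sum_{k=1}^TA_k(\xi)A_k(\xi)^\top.$$
Its range lies in $E$. On the unit ball, the sub-Gaussian bound makes $M_d$ uniformly bounded and Lipschitz. It also gives convergence to the corresponding function $M$ of the limit $\nu$.

**Lemma 3.** *Let $|\xi|\le1$, and let $d$ be large. With probability at least $1-d^{-\eta/4}$,*
$$\|\hat M(\xi)-M_d(\Pi_E\xi)\|\le d^{-\eta/4}+C\operatorname{dist}(\xi,E).$$

*Proof.* We use Tropp's inequality [19]. For independent centered $d_1\times d_2$ matrices $Y_j$,
$$\Big(\mathbb E\Big\|\sum_jY_j\Big\|^2\Big)^{1/2}\le\sqrt{\ell\sigma^2}+\ell\,\Big(\mathbb E\max_j\|Y_j\|^2\Big)^{1/2}.$$
Here $\ell=O(\log(d_1+d_2))$, and $\sigma^2$ is the larger of $\|\sum_j\mathbb EY_jY_j^\top\|$ and $\|\sum_j\mathbb EY_j^\top Y_j\|$.

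Let $\lesssim$ hide factors $d^{o(1)}$. Suppose that $\|\mathbb EYY^\top\|$ and $\|\mathbb EY^\top Y\|$ are at most $v$, and that $\|Y\|_F$ has $L^p$ norm $O_p(h)$ for every $p$. Bound the maximum by a sum of high powers. An average of $\Theta(n)$ copies of $Y$ then has root mean square error, in operator norm,
$$\lesssim\sqrt{v/n}+h/n.\tag{5}$$

*Gaussian noise.* The expectation of $e^{\langle\xi,x\rangle-|\xi|^2/2}$ depends only on $\Pi_E\xi$. Hence $H=H_k(x,\xi)$ has mean exactly $A=A_k(\Pi_E\xi)$. Moreover, for every tensor $R$ and fixed $p$,
$$\|\langle H,R\rangle\|_{L^p}=O_p(\|R\|_F).\tag{6}$$
To verify (6), write $H=e^{\langle\xi,x\rangle-|\xi|^2/2}\mathrm{He}_k(x-\xi)$ and expand in Hermite polynomials of $g$. Given $z$, the polynomial $\langle\mathrm{He}_k(x-\xi),R\rangle$ has degree at most $k$ and $L^2$ norm $O((1+|z|)^k\|R\|_F)$. Gaussian hypercontractivity and Hölder's inequality give (6).

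Let $S=\hat A_k'$. By (6), we may apply (5) to $H$ with $v=O(d+d^{k-1})$ and $h=d^{k/2}$. Since $n\ge\max(d,d^{k/2})$, this and the entrywise variance bound give
$$\mathbb E\|S\|^2\lesssim1+d^{k-1}/n,\qquad \mathbb E\|S\|_F^2\lesssim1+d^k/n.$$

Now condition on $S$, and apply (5) to $Y=HS^\top$. By (6), we may take $v=O(\|S\|_F^2+d\|S\|^2)$ and $h=\sqrt d\,\|S\|_F$. Averaging over $S$ gives
$$\big(\mathbb E\|\hat A_kS^\top-AS^\top\|^2\big)^{1/2}\lesssim\sqrt{d/n}+d^{k/2}/n.$$
Finally, (6) gives $\mathbb E\|A(S-A)^\top\|_F^2=O(d\|A\|_F^2/n)=O(d/n)$. The total root mean square error is $\lesssim d^{-\eta/2}$, and Markov's inequality proves the claim.

*Arbitrary noise.* Here $k\le2$. Suppose first that $L=I$, $b=0$ and $\xi\in E$. Then $\mathbb EH_k=A_k(\xi)$, because $g$ is independent, centered and isotropic.

Evaluated on unit vectors, $H_k$ involves at most three linear forms in $x$. Passing to general $L,b,\xi$ changes each form by $O_p(d^{-\eta/2}+\operatorname{dist}(\xi,E))$ in $L^p$. By Hölder's inequality and the sub-Gaussian bound, $\mathbb EH_k$ changes by the same order in operator norm.

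The same bounds let us apply (5) to $H_k$ with $v=O(d)$ and $h=d$. So both empirical averages have root mean square error $\lesssim d^{-\eta/2}$. Apply Markov's inequality and multiply the two averages. ∎

Each net depends only on earlier batches and has polylogarithmic size. With probability tending to one, Lemma 3 therefore holds at every point that TMP uses. We work on this event.

Let $e_j=\|(I-\Pi_E)\Pi_{\hat U}\|$ after $j$ additions. A new vector has the form $(I-\Pi_{\hat U})\hat M(\xi)u/\lambda$, with $|u|=1$ and $\lambda>\tau$. The range of $M_d$ lies in $E$, and $\operatorname{dist}(\xi,E)\le e_j$. Hence
$$e_{j+1}\le e_j+C(d^{-\eta/4}+e_j)/\tau.$$
There are at most $N$ additions, so all $e_j$ tend to zero. The output projection is thus within $o(1)$ of the projection on $\Pi_E\hat U\subseteq E$.

Take any sequence of outcomes in our event, and any limit point $\bar U$ of the subspaces $\Pi_E\hat U$. We claim that $\bar U\supseteq U_T^*$. This is clear if $\dim\bar U=N$.

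Otherwise, TMP stopped because no net point passed its test. Every $\xi$ in the unit ball of $\bar U$ is within $o(1)$ of a net point. Passing to the limit gives $(I-\Pi_{\bar U})M(\xi)=0$. Since $M$ is a sum of matrices $A_kA_k^\top$ and the tensors are symmetric, (1) holds on this ball. By analyticity it holds on all of $\bar U$. Hence, by Theorem 1,
$$\bar U\supseteq U_T(\Phi^2)=U_T^*.$$

The subspaces of $\mathbb R^N$ form a compact set, so the claimed convergence follows. TMP forms polylogarithmically many matrices of polynomial size, so its running time is polynomial. ∎

### A.4 Proof of Lemma 2

The subspaces $U_T^*$ increase with $T$, so they eventually equal some $U$. Under each $\nu_i$, all conditional moments of $\Pi_{U^\perp}z$ are then Gaussian. Thus $\Pi_{U^\perp}z$ is a standard Gaussian independent of $\Pi_Uz$. Since the $\nu_i$ are mutually singular, so are their projections on $U$.

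Now let $h$ have degree at most $T$ and separate $i$ from $j$. Take $U=U^*_{\max(T,2)}$. By Definition 1, $\mathbb E[h(z)\mid\Pi_Uz]$ is the same polynomial in $\Pi_Uz$ under both components. It is almost surely positive under one and negative under the other. ∎

### A.5 Proof of Theorem 3 and Corollary 1

Take $\Phi^2\notin\mathcal Z$ with distinct $p_i$. This excludes a null set. Let $U=U_\kappa^*$, and let $J$ be the component of a point from the pooled mixture.

Under the limit $\nu$, the value $p_J$ is a function of $\Pi_Uz$. Given $\delta>0$, choose a Lipschitz function $\psi:U\to[0,1]$ with
$$\mathbb E\big(\psi(\Pi_Uz)-p_J\big)^2<\delta.$$
By weak convergence, this inequality holds for all large $d$.

Let $c(x)$ be the center of the cube containing $\Pi_{\hat U}x$. Theorem 2 and $\tau\to0$ give $\mathbb E|\Pi_Uc(x)-\Pi_Uz|^2\to0$ in probability. So $\psi(\Pi_Uc(x))$ has squared error at most $\delta+o(1)$ as an estimate of $p_J$.

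The best estimate based on the cube is $f=\mathbb E[p_J\mid c(x)]$. Since $\delta$ was arbitrary, $\mathbb E(f-p_J)^2\to0$. Given $J$, the sample index is independent of $x$. Hence $f$ is exactly the probability that a point in the cube came from $S_2$.

The ball of radius $1/\tau$ in $\hat U$ has mass $1-o(1)$ and meets polylogarithmically many cubes. Those of mass below $n^{-1/2}$ have total mass $o(1)$. On the others, Chebyshev's inequality and a union bound give $\hat f-f\to0$ uniformly, in probability. Therefore $\mathbb E(\hat f-p_J)^2\to0$ in probability.

The centers $p_1,\dots,p_K$ thus have average $K$-means cost $o(1)$. They are distinct and each carries positive mass, so an optimal solution has one center within $o(1)$ of each. The nearest-center rule then has error tending to zero. This proves Theorem 3.

Suppose that Corollary 1 fails along a sequence of instances with $d\to\infty$. The sub-Gaussian bound gives a weakly convergent subsequence, and it preserves the normalization in the limit. It also bounds the offsets of the separating slabs, so we may assume that the slabs converge. The limit components are separated by slabs of width $\gamma$, and hence have order 2.

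By Theorem 3, the error along this subsequence tends to zero for almost every $\Phi^2$. By dominated convergence its expectation tends to zero, a contradiction. ∎

### A.6 Proof of Theorem 4

Let $z'=\Pi_{U^\perp}z$ and $h_k(s)=\mathbb E[\mathrm{He}_k(z')\mid s]$. Let $V$ be the random frame. Then
$$\mathbb E[\mathrm{He}_k(y)\mid s,V]=V^{\otimes k}h_k(s),$$
and $h_k=0$ for $1\le k\le T$.

Let $D$ be the degree bound. Expand $f$ in Hermite polynomials of the $y$'s. The degree-zero part has the same expectation under both laws. Cauchy–Schwarz on the remaining part gives
$$\frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{\operatorname{Var}_{\mathbb Q}f}\le\mathbb E_{V,V'}\sum_{1\le k_1+\dots+k_n\le D}\ \prod_{j=1}^nc_{k_j},$$
where $V'$ is an independent copy of $V$ and
$$c_k=\frac1{k!}\,\mathbb E_s\big\langle V^{\otimes k}h_k(s),V'^{\otimes k}h_k(s)\big\rangle.$$

For a standard Gaussian $\zeta$ on $U^\perp$, we have $\mathrm{He}_k(z')=\mathbb E_\zeta(z'+\mathrm i\zeta)^{\otimes k}$. Thus
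$$\mathbb E|h_k|^2\le\mathbb E(|z'|^2+|\zeta|^2)^k\le C^kk!,$$
and $|c_k|\le(C\|V^\top V'\|)^k$.

The matrix $V^\top V'$ has at most $N^2$ entries, each distributed as a coordinate of a uniform unit vector. Hence $\mathbb E\|V^\top V'\|^t\le(Ct/d)^{t/2}$.

A nonzero term of total degree $t$ has at most $t/(T+1)$ nonzero indices. There are at most $2^tn^{t/(T+1)}$ such terms. The whole sum is therefore at most
$$\sum_{t\ge1}\Big(Cn^{1/(T+1)}\sqrt{D/d}\Big)^t\le\sum_{t\ge1}\big(Cd^{-\eta/(2T+2)}\big)^t=o(1).\qquad∎$$

### A.7 Proof of Theorem 5

Cut the line into $K$ intervals of equal Gaussian mass. Let $\nu_i$ be the Gaussian conditioned on interval $i$, and let $T=\lfloor K/2\rfloor-1$. Define
$$\mathcal L=\Big\{q\in\mathbb R^K:\ \sum_iq_i\,\mathbb E_{\nu_i}h=0\ \text{ for all polynomials }h\text{ of degree at most }T\Big\}.$$
For small $q\in\mathcal L$, set $\phi_i^1=1/K$ and $\phi^2_i=(1+q_i)/K$. Both mixtures match the Gaussian moments through order $T$.

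The gap is positive if $q_i\ne|I|^{-1}\sum_{l\in I}q_l$ whenever $i\in I$ and $|I|\ge2$. Suppose that equality held on all of $\mathcal L$ for some pair $(i,I)$. By linear duality, some polynomial $h$ of degree at most $T$ would satisfy
$$\mathbb E_{\nu_l}h=\mathbf 1[l=i]-\mathbf 1[l\in I]/|I|\qquad\text{for all }l.$$

This $h$ is not constant. Inside each of the $K-1$ intervals $l\ne i$, it takes the value $0$ or $-1/|I|$. It can take each value at most $T$ times, so $K-1\le2T\le K-2$, a contradiction.

Each equality thus defines a proper subspace of $\mathcal L$. Any sufficiently small $q$ outside these finitely many subspaces gives the required weights. ∎
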